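\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Open question}

\newcommand{\cx}{\mathcal X}
\newcommand{\cy}{\mathcal Y}
\newcommand{\ch}{\mathcal H}
\newcommand{\cg}{\mathcal G}
\newcommand{\ca}{\mathcal A}
\newcommand{\cl}{\mathcal L}
\newcommand{\F}{\mathbb F_p}
\newcommand{\Ho}{\mathrm H}
\newcommand{\dds}{d_{DS}}
\newcommand{\pac}{\mathrm{PAC}}

\title{Multiclass Learnability and Operations on Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely, Sabato, Ben-David and Shalev-Shwartz conjectured that the Natarajan dimension determines the sample complexity of multiclass learning, whatever the number of labels. They proved this, up to a logarithmic factor, for classes closed under permutations of the labels. The general conjecture is now known to be false, and we ask which closure properties make it true. Our main result is that it holds, at the optimal rate, for every class that is closed under \emph{some} rule for averaging labels. Any commutative operation with $c(y,y)=y$ qualifies. For finite label sets it follows that every nontrivial idempotent closure law implies the conjecture, and that the conjecture can fail for a constraint language only if fitting a sample is NP-complete. We also determine exactly which permutation groups make the Natarajan dimension characterize learnability, and which make it characterize learnability by empirical risk minimization (ERM). Finally, we answer the open question of Daniely et al.\ on the gap between ERM learners for symmetric classes.
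\end{abstract}

\section{Introduction}

A multiclass learner sees examples labeled by an unknown member of a class $\ch\subseteq\cy^\cx$ and has to label new instances. When the labels are words, tag sets or nodes of a taxonomy, the set $\cy$ is very large. One therefore wants bounds on the number of examples that do not involve $k=|\cy|$.

The simplest candidate for the governing parameter is the Natarajan dimension $d_N(\ch)$, the largest dimension of a binary cube inside a restriction of $\ch$. \citet{DSBS} conjectured that, for an absolute constant $C$, the realizable sample complexity always satisfies
\begin{equation}\label{eq:conj}
m^r_{\pac}(\epsilon,\delta)\le C\,\frac{d_N(\ch)\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon}.
\end{equation}
They showed that uniform convergence cannot give such a bound. They also proved it, up to a factor $\ln d_N(\ch)$, for \emph{symmetric} classes, those closed under all permutations of $\cy$.

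\citet{BCDMY} refuted the conjecture with an unlearnable class of Natarajan dimension $1$. The correct parameter is the DS dimension of \citet{DS}, and \citet{Pab} proved that it gives the sample complexity up to a constant factor. The DS dimension is defined through pseudo-cubes, which are much harder to find or to exclude than cubes, and the separating class comes from the theory of hyperbolic groups. It is thus natural to ask how much structure a class needs for the simpler parameter to be the right one.

We show that very little is needed. Suppose that there is a way of combining two labels which ignores their order and returns $y$ when both equal $y$. Suppose also that combining two hypotheses pointwise gives a hypothesis. Then the DS dimension is at most $2d_N(\ch)$, so (\ref{eq:conj}) holds even without the factor $\ln(1/\epsilon)$. The rule need not be associative, monotone or continuous, and it may vary with the instance. The proof is topological: such a rule forces certain homology groups to vanish, and this lets us pass from pseudo-cubes to cubes.

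The results have two limits. The learner that attains the bound may output functions outside $\ch$, and we do not know whether an ERM learner attains it. We also do not determine the worst-case dependence on $k$ for classes with no closure property.

\subsection*{Paper Overview}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:known} states the earlier bounds that we use.

Section~\ref{sec:avg} proves the main theorem, for averaging rules with any number of arguments. Combined with results from universal algebra, it gives a dichotomy for finite label sets: an idempotent closure law either is satisfied by every class or implies (\ref{eq:conj}). It also shows that (\ref{eq:conj}) holds for every constraint language whose consistency problem is not NP-complete.

Section~\ref{sec:perm} turns to classes that are invariant under a group of label permutations. We divide all groups into three types. For the first, a finite Natarajan dimension makes every ERM learner succeed. For the second, it guarantees learnability, but all ERM learners can fail. For the third, it does not guarantee learnability. We then construct symmetric classes with two ERM learners whose sample complexities differ by a factor $\Omega(\ln d_N)$, which answers the question of \citet{DSBS}. The same construction shows that symmetry, unlike averaging, does not imply (\ref{eq:conj}) with an absolute constant.

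\section{Problem Setting and Notation}\label{sec:notation}

The sets $\cx$ and $\cy$ are countable. For a learner $\ca$, let $m^r_\ca(\epsilon,\delta)$ be the sample size from which on $\ca$ has error at most $\epsilon$ with probability at least $1-\delta$, under every distribution realizable by $\ch$. Let $m^r_\pac=\inf_\ca m^r_\ca$. A class is \emph{learnable} if some learner has finite sample complexity for all $\epsilon,\delta>0$. A learner is \emph{proper} if it always returns a member of $\ch$. It is an \emph{ERM learner} if it returns a member of $\ch$ with the fewest mistakes on the sample.

Let $S\subseteq\cx$ be finite and let $R\subseteq\cy^S$. For $T\subseteq S$, write $R|_T$ for the set of restrictions to $T$. For $x\in S$, an \emph{$x$-line} of $R$ is a maximal subset of $R$ whose members agree outside $x$. A \emph{pseudo-cube} is a finite nonempty subset of $\cy^S$ all of whose lines have at least two members.

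A \emph{box} is a product $B=\prod_{x\in S}B_x$ of finite nonempty sets of labels. Its \emph{support} is $\{x:|B_x|\ge2\}$. A \emph{cube} is a box all of whose factors have size two. The members of a cube are its \emph{corners}, and two corners are \emph{adjacent} if they differ at exactly one point.

\begin{definition}
The \emph{Natarajan dimension} $d_N(\ch)$ is the supremum of $|S|$ over the sets $S$ for which $\ch|_S$ contains a cube. The \emph{DS dimension} $\dds(\ch)$ is defined in the same way with pseudo-cubes. The \emph{graph dimension} $d_G(\ch)$ is the supremum of $|S|$ over the sets for which there is $f\in\cy^S$ such that every subset of $S$ equals $\{x\in S:h(x)=f(x)\}$ for some $h\in\ch$.
\end{definition}

Cubes are pseudo-cubes, so $d_N\le\dds$.

\section{Known Sample Complexity Bounds}\label{sec:known}

The graph dimension governs the worst ERM learner. Below, $C_1,C_2>0$ are absolute constants.

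\begin{theorem}[\citealp{DSBS}]\label{thm:graph}
If $d_G(\ch)<\infty$, then every ERM learner learns $\ch$. If $d_N(\ch)\ge2$, then some ERM learner $\ca$ has $m^r_\ca(\epsilon,\delta)\ge C_1d_G(\ch)/\epsilon$ for all $\epsilon<1/12$ and $\delta<1/100$.
\end{theorem}

The DS dimension governs the best learner. In the next theorem the lower bound is due to \citet{DS} and \citet{HMZ}, and the upper bound to \citet{Pab}.

\begin{theorem}\label{thm:ds}
Every class satisfies
\[
m^r_\pac(\epsilon,\delta)\le C_2\,\frac{\dds(\ch)+\ln(2/\delta)}{\epsilon}.
\]
If $\dds(\ch)\ge2$ and $\epsilon,\delta$ are below an absolute constant, then the reverse inequality holds with $C_1$ in place of $C_2$. In particular, $\ch$ is learnable if and only if $\dds(\ch)<\infty$.
\end{theorem}

In general $d_N$ does not control $\dds$.

\begin{theorem}[\citealp{BCDMY}]\label{thm:bcdmy}
For every $D$ there is a pseudo-cube on $D$ points whose Natarajan dimension is $1$.
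\end{theorem}

We will also use the following counting bound.

\begin{lemma}[\citealp{Nat}]\label{lem:nat}
If $R\subseteq[k]^S$ has Natarajan dimension at most $d$, then $|R|\le(|S|k^2)^d$.
\end{lemma}

\section{Learning with Classes Closed under Averaging}\label{sec:avg}

\begin{definition}[Averaging rule]
An \emph{averaging rule} of arity $p\ge2$ is a map $c:\cy^p\to\cy$ that satisfies
\[
c(y,\ldots,y)=y\qquad\text{and}\qquad c(y_1,y_2,\ldots,y_p)=c(y_2,\ldots,y_p,y_1).
\]
A class $\ch$ is \emph{closed under averaging} if there are averaging rules $(c_x)_{x\in\cx}$ of a common arity $p$ such that, for all $h_1,\ldots,h_p\in\ch$, the function $x\mapsto c_x(h_1(x),\ldots,h_p(x))$ is in $\ch$.
\end{definition}

In universal algebra these rules are called idempotent cyclic operations.

\begin{example}
The following are averaging rules: the lowest common ancestor of two nodes in a taxonomy, the mean of two integers rounded up, the winner of two labels in an arbitrary tournament, and the plurality of three labels with ties broken by a fixed order.

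Consider also the class that \citet{DSBS} used to separate ERM learners. For each finite or cofinite $A\subseteq\cx$ it contains the function $f_A$ that equals the label $A$ on the set $A$ and the label $*$ elsewhere. This class is closed under the binary rule that maps every pair of distinct labels to $*$. Its graph dimension is infinite when $\cx$ is. Thus closure under averaging does not bring back uniform convergence.
\end{example}

\begin{theorem}\label{thm:main}
If $\ch$ is closed under averaging, then $\dds(\ch)\le2d_N(\ch)$. Consequently,
\[
m^r_\pac(\epsilon,\delta)\le 2C_2\,\frac{d_N(\ch)+\ln(2/\delta)}{\epsilon}.
\]
\end{theorem}

Neither the number of labels nor the arity appears in the bound. Since $d_N\le\dds$, Theorem~\ref{thm:ds} shows that it is tight for each such class with $d_N\ge2$.

A first attempt at a proof is to pick a member $h$ of a pseudo-cube, pick a neighbor of $h$ in each direction, and average these neighbors to form a cube. This works for linear averages. It fails for a rule such as plurality, which erases isolated deviations and returns $h$. We therefore study all the boxes in the class at once.

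For a poset $P$, let $\Ho_j(P)$ be the homology, with coefficients in $\F$, of the simplicial complex whose faces are the finite chains of $P$. We use three standard facts \citep[see][]{Bjo}. Monotone maps induce maps on homology. Two monotone maps with $f\le g$ pointwise induce the same map. The K\"unneth formula holds for products of posets.

The first lemma is the argument of \citet{Eck} for spaces with a mean, written for posets. The idea of applying such arguments to posets of boxes is taken from \citet{MO}, who use it to study the complexity of graph homomorphism.

\begin{lemma}\label{lem:acyclic}
Let $p$ be a prime and let $P$ be a poset. Suppose that $c:P^p\to P$ is monotone, is invariant under cyclic shifts of its arguments, and satisfies $c(a,\ldots,a)\ge a$ for all $a$. Then $\Ho_j(P)=0$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Let $Q$ be a connected component of $P$ and fix $o\in Q$. The poset $Q^p$ is connected and $c(o,\ldots,o)\in Q$, so $c$ maps $Q^p$ into $Q$. Let $\Delta:Q\to Q^p$ be the diagonal map. Let $\iota_s:Q\to Q^p$ put its argument in position $s$ and $o$ in all other positions. By cyclic invariance, the $p$ maps $c\circ\iota_s$ are all equal to one map $g$.

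Suppose that $j\ge1$ is minimal with $\Ho_j(Q)\neq0$. By the K\"unneth formula and minimality,
\[
\Ho_j(Q^p)=\bigoplus_{s=1}^p(\iota_s)_*\Ho_j(Q).
\]
Composing with the coordinate projections shows that $\Delta_*u=\sum_s(\iota_s)_*u$ for every $u\in\Ho_j(Q)$. Since $c\circ\Delta\ge\mathrm{id}$,
\[
u=c_*\Delta_*u=\sum_{s=1}^p(c\circ\iota_s)_*u=p\,g_*u=0.
\]
This contradicts $\Ho_j(Q)\ne0$.
\end{proof}

The next lemma is the main step. Call a finitely supported function $u:R\to\F$ \emph{balanced} if it sums to zero on every line of $R$.

\begin{lemma}[The Cube Lemma]\label{lem:cube}
Let $R\subseteq\cy^{[n]}$ be closed under averaging rules of prime arity $p$. If $R$ carries a nonzero balanced function, then $R$ contains a cube.
\end{lemma}

\begin{proof}
For $T\subseteq[n]$, let $P_T$ be the poset of boxes $B\subseteq R$ whose support is contained in $T$, ordered by inclusion. For $B^1,\ldots,B^p\in P_T$, define
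\[
c(B^1,\ldots,B^p)=\prod_{i=1}^n c_i(B^1_i\times\cdots\times B^p_i).
\]
Given a member of this box, choose a preimage at each coordinate. Each $B^s$ is a product, so these choices assemble into functions $h_s\in B^s$ whose average is the given member. Hence the box lies in $R$. Its support lies in $T$. The map $c$ is monotone and cyclic, and $c(B,\ldots,B)\supseteq B$. By Lemma~\ref{lem:acyclic},
\begin{equation}\label{eq:vanish}
\Ho_j(P_T)=0\qquad\text{for all }T\subseteq[n]\text{ and }j\ge1.
\end{equation}

Now consider degree zero. The poset $P_\emptyset$ is the antichain of singletons, so $\Ho_0(P_\emptyset)$ is the space of finitely supported functions on $R$. The components of $P_{\{i\}}$ correspond to the $i$-lines of $R$, and the map $\Ho_0(P_\emptyset)\to\Ho_0(P_{\{i\}})$ takes the sum along each line. For $0\le t\le n$ and $J\subseteq\{t+1,\ldots,n\}$, put
\[
Z(t,J)=\bigcap_{i=1}^t\ker\left(\Ho_0(P_J)\to\Ho_0(P_{J\cup\{i\}})\right),
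\]
with $Z(0,J)=\Ho_0(P_J)$. Then $Z(n,\emptyset)$ is the space of balanced functions.

Define the \emph{type} of a chain of boxes to be the support of its largest box. The type of a face of a chain is contained in the type of the chain. Hence, in the chain complex of $P_{[t]\cup J}$, the chains whose type does not contain $[t]$ span a subcomplex. Let $K(t,J)$ be the quotient by this subcomplex. Its basis consists of the chains whose type $T$ satisfies $[t]\subseteq T\subseteq[t]\cup J$.

We prove two statements by induction on $t$.
\begin{enumerate}
\item[(a)] $\Ho_j(K(t,J))=0$ for $j>t$.
\item[(b)] There are isomorphisms $\Ho_t(K(t,J))\cong Z(t,J)$ that commute with the maps induced by enlarging $J$.
\end{enumerate}
For $t=0$, the complex $K(0,J)$ is the chain complex of $P_J$. So (a) is (\ref{eq:vanish}), and (b) holds by definition.

Assume both statements for $t<n$. Let $J\subseteq\{t+2,\ldots,n\}$ and $J'=J\cup\{t+1\}$. Separating the basis chains according to whether their type contains $t+1$ gives an exact sequence of complexes
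\[
0\to K(t,J)\to K(t,J')\to K(t+1,J)\to0.
\]
Its long exact sequence contains
\[
\Ho_j(K(t,J'))\to\Ho_j(K(t+1,J))\xrightarrow{\ \partial\ }\Ho_{j-1}(K(t,J))\to\Ho_{j-1}(K(t,J')).
\]
For $j>t+1$ the first and third terms vanish, which gives (a). For $j=t+1$ the first term vanishes, so $\partial$ is an isomorphism onto the kernel of the last map. By (b) for $t$, this kernel is identified with
\[
\ker\left(Z(t,J)\to Z(t,J')\right)=Z(t+1,J).
\]
The connecting map $\partial$ is natural, so the new isomorphisms also commute with enlarging $J$. This completes the induction.

In particular, $\Ho_n(K(n,\emptyset))\cong Z(n,\emptyset)\ne0$. So $K(n,\emptyset)$ is not the zero complex, and some chain has type $[n]$. The largest box of that chain has full support, and therefore contains a cube.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $d=d_N(\ch)$ is finite. We may also assume that the arity $p$ is prime. Indeed, if $q$ is a prime factor of $p$, then repeating $(y_1,\ldots,y_q)$ periodically turns a rule of arity $p$ into a rule of arity $q$ under which $\ch$ is still closed.

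Fix a finite $S\subseteq\cx$ and a finite $W\subseteq\ch|_S$. We claim that $\F^W$ is spanned by functions that depend on at most $d$ coordinates. Let $T\subseteq S$ with $|T|>d$. In the space of functions on $W|_T$, consider the span of those that ignore at least one coordinate. A vector orthogonal to this span sums to zero on every line of $W|_T$. Extended by zero, it is a balanced function on $\ch|_T$. The class $\ch|_T$ is closed under averaging and contains no cube, so the vector is zero by Lemma~\ref{lem:cube}. Thus every function on $W$ that depends only on $T$ is a sum of functions that depend on proper subsets of $T$. The claim follows by applying this repeatedly, starting from $T=S$.

\citet{HMMS} proved such a spanning statement for arbitrary classes, with $\dds$ in place of $d_N$. We finish with the counting argument that \citet{Pab} applied to it. Choose a basis of $\F^W$ in which each function is assigned a set of at most $d$ coordinates that determines it. For $x\in S$, let $N_x$ be the number of $x$-lines of $W$. The basis functions whose set omits $x$ are linearly independent and constant on $x$-lines, so there are at most $N_x$ of them. Hence at least $|W|-N_x$ of the sets contain $x$, and
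\[
\sum_{x\in S}(|W|-N_x)\le d\,|W|.
\]
If $W$ is a pseudo-cube, then $N_x\le|W|/2$ for every $x$, and so $|S|\le2d$. The sample complexity bound now follows from Theorem~\ref{thm:ds}.
\end{proof}

For finite $k$, the spanning statement also improves Lemma~\ref{lem:nat}. On $[k]^S$, the functions of at most $d$ coordinates span a space of dimension $\sum_{i\le d}\binom{|S|}{i}(k-1)^i$. So this number bounds the size of $\ch|_S$ for every class that is closed under averaging and has $d_N(\ch)=d$.

\subsection{Learning under Arbitrary Closure Laws}

An operation $t:\cy^r\to\cy$ is \emph{idempotent} if $t(y,\ldots,y)=y$. A \emph{law} is a set $\Sigma$ of identities between terms built from operation symbols. A class \emph{obeys} $\Sigma$ if the symbols can be interpreted as idempotent operations on $\cy$ that satisfy $\Sigma$ and, applied pointwise, preserve the class. For example, if $\cy$ is a group, then every coset of a subgroup of $\cy^\cx$ obeys the law $t(a,b,b)=t(b,b,a)=a$, with $t(a,b,e)=ab^{-1}e$.

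A law is \emph{trivial} if it can be satisfied on a two-element set by interpreting each symbol as a coordinate projection. The same projections then satisfy it on every set. For nontrivial laws we use the following theorem.

\begin{theorem}[\citealp{Tay}; \citealp{BK}]\label{thm:bk}
If a family of idempotent operations on a finite set satisfies a nontrivial law, then some composition of these operations and projections is an averaging rule.
\end{theorem}

\begin{corollary}\label{cor:laws}
For every law $\Sigma$, exactly one of the following holds.
\begin{enumerate}
\item Every class obeys $\Sigma$.
\item Every class with finitely many labels that obeys $\Sigma$ has $\dds\le2d_N$.
\end{enumerate}
\end{corollary}

\begin{proof}
Projections preserve every class, so a trivial law has the first property. A class preserved by some operations is preserved by their compositions. So a nontrivial law has the second property, by Theorems~\ref{thm:bk} and~\ref{thm:main}. Theorem~\ref{thm:bcdmy} shows that no law has both.
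\end{proof}

\subsection{Learning with Constraint Languages}

Let $\cl$ be a finite set of relations on a finite label set $\cy$. A class on a finite domain $\cx$ is \emph{$\cl$-definable} if it is the restriction to $\cx$ of the set of solutions of finitely many constraints from $\cl$. The constraints may involve auxiliary variables outside $\cx$. The \emph{consistency problem} of $\cl$ takes such a definition and a sample, and asks whether some hypothesis fits the sample. Any implementation of ERM for these classes has to solve it.

\begin{corollary}\label{cor:csp}
Either the consistency problem of $\cl$ is NP-complete, or every $\cl$-definable class has $\dds\le2d_N$.
\end{corollary}

\begin{proof}
A labeled example is a constraint that fixes one variable. So the consistency problem is the constraint satisfaction problem for $\cl$ together with all one-element unary relations. \citet{BJK} proved that this problem is NP-complete unless the idempotent operations that preserve the relations of $\cl$ satisfy a nontrivial law. These operations preserve every $\cl$-definable class, so Theorems~\ref{thm:bk} and~\ref{thm:main} apply.
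\end{proof}

\section{Learning with Classes Closed under Permutations}\label{sec:perm}

Let $\Gamma$ be a group of permutations of $\cy$. A class $\ch$ is \emph{$\Gamma$-invariant} if $\gamma\circ h\in\ch$ for all $\gamma\in\Gamma$ and $h\in\ch$. \citet{DSBS} treated the full symmetric group, and \citet{Li} studies classes that consist of the elements of a group. We consider all invariant classes of an arbitrary group.

\subsection{Three Types of Label Symmetry}

\begin{definition}[Flexible group]
An $n$-tuple of distinct labels is \emph{free} if its $\Gamma$-orbit in $\cy^n$ contains a cube. The group $\Gamma$ is \emph{flexible} if for every $n$ there is $r(n)$ such that every set of more than $r(n)$ labels contains a free $n$-tuple.
\end{definition}

Every subtuple of a free tuple is free.

\begin{theorem}\label{thm:groups}
Consider the $\Gamma$-invariant classes of finite Natarajan dimension, over all countable domains.
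\begin{enumerate}
\item If $\Gamma$ is flexible and has finitely many orbits on $\cy^2$, then each of them is learned by every ERM learner.
\item If $\Gamma$ is flexible and has infinitely many orbits on $\cy^2$, then each of them is learnable, but one of them has no proper learner.
\item If $\Gamma$ is not flexible, then one of them is not learnable.
\end{enumerate}
\end{theorem}

In particular, whenever a label symmetry guarantees that some ERM learner succeeds, it guarantees that all of them do.

\begin{example}
The order-preserving bijections of $\mathbb Q$, which describe ordinal labels, form a group of the first type. The group that acts on $\mathbb N\times\{0,1\}$ by swapping $(j,0)$ and $(j,1)$, independently for each $j$, is of the second type. The translations of $\mathbb Z$ and the affine bijections of $\mathbb Q$ have no free triple, so they are of the third type.
\end{example}

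The theorem follows from the next three lemmas and Theorems~\ref{thm:graph} and~\ref{thm:ds}. The first lemma begins with the observation of \citet{DSBS} that symmetry limits the number of labels a hypothesis can use.

\begin{lemma}
Let $\Gamma$ be flexible, and let $\ch$ be $\Gamma$-invariant with $d=d_N(\ch)<\infty$. Then $\dds(\ch)<\infty$. If $\Gamma$ has finitely many orbits on $\cy^2$, then also $d_G(\ch)<\infty$.
\end{lemma}

\begin{proof}
Every $h\in\ch$ takes at most $r=r(d+1)$ values. Otherwise its values on some $d+1$ points would form a free tuple, and invariance would give a cube on those points.

Let $W\subseteq\ch|_S$ be a pseudo-cube and put $D=|S|$. Summing over all lines $e$ of $W$, in all directions, gives $\sum_e(|e|-1)\ge D|W|/2$. For a set $L$ of labels, let $W_L$ consist of the members of $W$ whose range is exactly $L$. By Lemma~\ref{lem:nat}, $|W_L|\le(Dr^2)^d$. For $w$ uniform in a nonempty $W_L$, the chain rule for Shannon entropy gives
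\[
\frac1{|W_L|}\sum_{e'\text{ a line of }W_L}(|e'|-1)
\le\sum_{x\in S}\mathrm{Ent}\left(w(x)\mid w|_{S\setminus\{x\}}\right)
\le\log_2|W_L|,
\]
where the first step uses $a-1\le a\log_2a$ for integers $a\ge1$.

Consider an $x$-line $e$ of $W$, and let $L$ be the set of labels that its members use outside $x$. The members with $w(x)\in L$, if there are any, form a line of $W_L$. Each other member uses the label $w(x)$ only at $x$, and a given $w$ does this at no more than $r$ points. Therefore
\[
\frac{D|W|}2\le r|W|+|W|\,d\log_2(Dr^2),
\]
which bounds $D$.

Now suppose that $\Gamma$ has $q<\infty$ orbits on $\cy^2$. Let $S$ and $f$ be as in the definition of the graph dimension. Then $f\in\ch|_S$, so $f$ takes at most $r$ values. For each $h\in\ch|_S$, list its values as $y^h_1,\ldots,y^h_\ell$. The \emph{pattern} of $h$ is the map $S\to[r]$ that records the index of $h(x)$. The \emph{signature} of $h$ records $\ell$, the orbit of every pair $(y^h_s,y^h_t)$, and which value of $f$, if any, equals each $y^h_s$. There are at most $M=rq^{r^2}(r+1)^r$ signatures. Pattern and signature together determine where $h$ agrees with $f$. So some signature occurs with at least $2^{|S|}/M$ different patterns.

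These patterns form a class of Natarajan dimension at most $r^2d$. Otherwise they would contain a cube on $d+1$ points that uses the same two indices $s,t$ at every point. The pairs $(y^h_s,y^h_t)$ for its corners lie in one orbit, so each can be moved to a fixed pair $(u,v)$. By invariance, the restriction of $\ch$ to those points would contain $\{u,v\}^{d+1}$, a contradiction. Lemma~\ref{lem:nat} now gives $2^{|S|}\le M(|S|r^2)^{r^2d}$, which bounds $|S|$.
\end{proof}

The second lemma adapts the class with no proper learner of \citet{DS}. Its dimension bound is a variant of an argument for two-label hypotheses found in \citet{Hou}.

\begin{lemma}
If $\Gamma$ has infinitely many orbits on $\cy^2$, then some $\Gamma$-invariant class with $d_N\le2$ has no proper learner.
\end{lemma}

\begin{proof}
First we find distinct labels $u,v_1,v_2,\ldots$ such that the sets $\{u,v_j\}$ lie in distinct orbits. If $\Gamma$ has infinitely many orbits on $\cy$, take all these labels from distinct orbits. Otherwise there are infinitely many orbits of two-element sets. Infinitely many of them involve the orbit of a single label $u$, and we choose representatives that contain $u$.

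Let $\cx$ be the disjoint union of sets $X_n$ of size $2n$, for $n\ge1$, and fix one half of each $X_n$. Consider the sets $A\subseteq\cx$ that contain exactly half of each $X_n$, and contain the fixed half for all but at most one $n$. There are countably many of them, so each can be given its own label $v_A$ among the $v_j$. Let $h_A$ equal $u$ on $A$ and $v_A$ elsewhere. Let $\ch$ consist of all the functions $\gamma\circ h_A$ with $\gamma\in\Gamma$.

Each hypothesis has two values, and this set of values determines $A$. So two hypotheses with the same values that agree somewhere are equal. It follows that if two corners of a cube in $\ch|_S$ differ only at $x$, then they are constant on $S\setminus\{x\}$. For $|S|\ge3$ this would make every corner constant on $S$, which is impossible. Thus $d_N(\ch)\le2$.

Fix a proper learner and a sample size $m$. Choose $A\cap X_n$ uniformly at random, and draw examples uniformly from it. All of them have label $u$. The output of the learner equals $u$ on at most $n$ points of $X_n$. Given the sample, each unseen point of $X_n$ belongs to $A$ with probability at most $1/2$. So the output is correct on at most $m+n/2$ of the $n$ points of $A\cap X_n$, in expectation. Its expected error is at least $1/2-m/n$, and $n$ can be taken arbitrarily large.
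\end{proof}

For the third lemma we use the canonical Ramsey theorem of \citet{ER}. It states that for all $s$ and $N$, and every coloring of the increasing $s$-tuples of a sufficiently large ordered set, there are a subset of size $N$ and a set $I\subseteq[s]$ with the following property: two increasing tuples from the subset have the same color if and only if they agree at the positions in $I$. The number of colors is unrestricted.

\begin{lemma}
If $\Gamma$ is not flexible, then some $\Gamma$-invariant class has $d_N<\infty$ and $\dds=\infty$.
\end{lemma}

\begin{proof}
Fix $n$ such that there are arbitrarily large sets of labels with no free $n$-tuple. Given $D$, take a pseudo-cube $\cg$ on $[D]$ from Theorem~\ref{thm:bcdmy}. Order a sufficiently large set with no free $n$-tuple, color tuples by their orbits, and apply the canonical Ramsey theorem successively for $s=1,\ldots,D$. This gives a set $B$ of labels, as large as we wish, and sets $I_s\subseteq[s]$.

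Each $I_s$ omits at most $n-1$ positions. Otherwise we could allow two consecutive elements of $B$ at each of $n$ omitted positions, while keeping the tuples increasing. These $2^n$ tuples lie in one orbit, so their restrictions to those positions would give a free $n$-tuple.

Rename the labels of $\cg$ injectively at each coordinate, using labels from $B$, so that all labels used at $i$ precede all labels used at $i+1$. This changes neither dimension. Put $\ch_D=\{\gamma\circ g:\gamma\in\Gamma,\ g\in\cg\}$. We show that $d_N(\ch_D)\le3n$.

Suppose that $\ch_D|_S$ contains a cube, where $|S|=s\ge2$. Write its corners as $\gamma_\sigma\circ g_\sigma$, where $\sigma\in\{0,1\}^S$ and $g_\sigma\in\cg|_S$. If $\sigma$ and $\sigma'$ differ only at $i$, then the restrictions of $g_\sigma$ and $g_{\sigma'}$ to $S\setminus\{i\}$ lie in one orbit. So they agree at the positions in $I_{s-1}$. Discard a point of $S$ if its rank $\rho$ in $S$, or $\rho-1$, belongs to $[s-1]\setminus I_{s-1}$. This discards at most $2(n-1)$ points. At each remaining point $j$, changing a coordinate of $\sigma$ other than $j$ leaves $g_\sigma(j)$ unchanged. Thus $g_\sigma(j)$ depends only on $\sigma_j$.

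Since $d_N(\cg)=1$, this dependence is nonconstant for at most one remaining point. Discard that point too. On the points that are left, $g_\sigma$ is a fixed tuple of distinct labels from $B$, and its orbit contains a cube. So at most $n-1$ points are left, and $s\le3n-2$.

To obtain a single class, place the classes $\ch_D$ on disjoint domains $X_D$. Extend each $h\in\ch_D$ to the other domains by repeating its value at the first point of $X_D$. Let $\ch$ be the set of all these extensions. It is $\Gamma$-invariant, and $\dds(\ch)=\infty$.

Suppose that $\ch|_S$ contains a cube. On $S\cap X_D$, a corner is injective if it comes from $\ch_D$ and constant otherwise. On three or more points, a constant function cannot be adjacent to a constant or an injective one. So if $|S\cap X_D|\ge3$, all corners come from $\ch_D$. In every case $|S\cap X_D|\le3n$.

Finally, $S$ meets at most three domains. On four points from different domains, every hypothesis takes some value $a$ at least three times. Adjacent corners of a cube on these points would have the same $a$, and hence all corners would. But some corner differs from $a$ at every point. Therefore $d_N(\ch)\le9n$.
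\end{proof}

\subsection{The Gap Between ERM Learners for Symmetric Classes}

For symmetric classes, \citet{DSBS} showed that every ERM learner is within a factor $O(\ln d_N)$ of optimal at constant accuracy. They asked whether two ERM learners can differ by this factor. They can.

\begin{theorem}\label{thm:sym}
\begin{enumerate}
\item For arbitrarily large $d$ there is a symmetric class with Natarajan dimension $d$ that has ERM learners $\ca$ and $\ca'$ such that, for all $\epsilon<1/12$ and $\delta<1/100$,
\[
m^r_\ca(\epsilon,\delta)=O\left(\frac{d+\ln(1/\delta)}\epsilon\right)
\qquad\text{and}\qquad
m^r_{\ca'}(\epsilon,\delta)=\Omega\left(\frac{d\ln d}\epsilon\right).
\]
\item The ratio $\dds/d_N$ is unbounded over finite symmetric classes. Hence no absolute constant makes (\ref{eq:conj}) true for all symmetric classes.
\end{enumerate}
\end{theorem}

For $\cg\subseteq[k]^Z$, let $\cg^n$ be the class on $n$ disjoint copies of $Z$ that uses an arbitrary member of $\cg$ on each copy. Let $\cg^n_{\mathrm{sym}}$ be the union of the classes $\phi\circ\cg^n$ over all permutations $\phi$ of $[k]$. One permutation serves all the copies, so for large $n$ the symmetrization costs little.

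\begin{lemma}\label{lem:power}
If $d_N(\cg)=1$ and $n\ge\log_2k!$, then $n\le d_N(\cg^n_{\mathrm{sym}})\le5n$.
\end{lemma}

\begin{proof}
We have $d_N(\cg^n)=n$, which gives the lower bound. Suppose that a restriction of $\cg^n_{\mathrm{sym}}$ contains a cube on $N\ge n$ points. One of the classes $\phi\circ\cg^n$ realizes at least $2^N/k!\ge2^{N-n}$ corners. These corners form a binary class of VC dimension at most $n$. Sauer's lemma gives $2^{N-n}\le(eN/n)^n$, which implies $N\le5n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
For the first part, let $t\ge2$ and let the labels be the $k=2^t$ subsets of $[t]$. Following the example of \citet{DSBS}, let $\cg=\{f_A:A\subseteq[t]\}$, where $f_A(x)=A$ for $x\in A$ and $f_A(x)=\emptyset$ for $x\in[t]\setminus A$. A nonempty label identifies the hypothesis, so $d_N(\cg)=1$. The function $f_\emptyset$ witnesses $d_G(\cg)=t$.

Put $n=kt$ and $\ch=\cg^n_{\mathrm{sym}}$. By Lemma~\ref{lem:power}, $d=d_N(\ch)=\Theta(n)$. Also $d_G(\ch)\ge nt=\Omega(d\ln d)$, so Theorem~\ref{thm:graph} provides $\ca'$.

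On a realizable sample, the learner $\ca$ picks a permutation $\phi$ such that some member of $\phi\circ\cg^n$ fits the sample. On each copy of $[t]$, it uses $\phi\circ f_A$ if an example in that copy has label $\phi(A)$ with $A\ne\emptyset$, and $\phi\circ f_\emptyset$ otherwise. The result fits the sample. On other samples, $\ca$ returns any empirical risk minimizer.

Fix a target. It uses at most two labels on each copy, so for each $\phi$ the learner has at most three possible outputs there. Over all samples labeled by this target, it therefore returns at most $k!\,3^n\le6^n$ hypotheses. The probability that one of them has error above $\epsilon$ and fits $m$ examples is at most $6^ne^{-\epsilon m}$. This gives the bound for $\ca$.

For the second part, let $\cg$ be the pseudo-cube on $D$ points from Theorem~\ref{thm:bcdmy}. Let $k$ be its number of labels, and take $n\ge\log_2k!$. Then $\cg^n$ is a pseudo-cube on $nD$ points, while $d_N(\cg^n_{\mathrm{sym}})\le5n$. So the ratio is at least $D/5$. The last claim follows from the lower bound in Theorem~\ref{thm:ds} at constant $\epsilon$ and $\delta$.
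\end{proof}

\section{Discussion}

The conjecture of \citet{DSBS} fails only for classes with very little algebraic structure. If $\dds(\ch)>2d_N(\ch)$, then there is no pointwise way of averaging the hypotheses of $\ch$ that stays inside $\ch$. If the label set is finite, then such a class obeys no nontrivial law, and every constraint language that defines it has an NP-complete consistency problem.

The two kinds of closure studied here act differently. Permutations help by limiting the number of labels that a hypothesis uses. They can restore uniform convergence, but full symmetry does not give the conjectured rate. Averaging limits neither the range nor the graph dimension, and it gives the optimal rate.

Our proof of Theorem~\ref{thm:main} does not produce a proper learner. \citet{DSBS} also conjectured that a suitable ERM learner attains their bound, up to logarithmic factors that do not involve $k$. Theorem~\ref{thm:groups} settles the qualitative form of that conjecture for every permutation group. For averaging it remains open.

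\begin{question}
Does every class that has finitely many labels and is closed under averaging have an ERM learner with sample complexity $\tilde O(d_N/\epsilon)$, where the hidden factors do not depend on $k$?
\end{question}

\end{document}
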